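\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\W}{\mathsf{W}}
\newcommand{\SW}{\underline{\mathsf{W}}}
\newcommand{\MSW}{\overline{\mathsf{W}}}
\newcommand{\pr}{\mathfrak{p}^{\theta}_{\sharp}}
\newcommand{\sph}{\mathbb{S}^{d-1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\res}{\mathsf{res}}
\newcommand{\Reff}{R_{\mathrm{eff}}}
\newcommand{\Enc}{\mathrm{Enc}}
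\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\He}{\mathrm{He}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\polylog}{polylog}

\title{Computational Limits of Robust Estimation\\ under Max-Sliced Wasserstein Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution whose projections have bounded $q$th moments can be estimated from $\eps$-contaminated data with max-sliced $p$-Wasserstein error of order $\eps^{1/p-1/q}$, in any dimension. We show that for $p>2$ no part of this decay in $\eps$ is attainable in polynomial time. Assuming the randomized exponential time hypothesis, we prove lower bounds for (i)~robust estimation, (ii)~global computation, and (iii)~certification. For estimation, whenever $2<p<q$, every polynomial-time estimator incurs an error bounded below by a constant that does not depend on $\eps$. This holds for any polynomial number of samples and any form of output that can be sampled. Up to a constant factor, a point mass at the estimated mean is therefore optimal among efficient estimators. For computation, we fix an arbitrary law with mean zero and unit variance, and show that it is hard to tell whether an isotropic point cloud has a projection close to that law or has all its projections close to Gaussian. For certification, it follows that the resilience bound $\sqrt{\eps/(1-\eps)}$ implied by the covariance cannot be efficiently improved, even on data that are nearly Gaussian in every direction. The proofs combine Gaussian chaos over entangled subspaces with a reduction that turns any robust estimator into a test for heavy tails.
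\end{abstract}

\section{Introduction}

Sliced Wasserstein distances compare two distributions on $\R^d$ through their one-dimensional projections \cite{rabin,deshpande}. For $1\le p<\infty$, the average- and max-sliced distances are
\begin{equation}
\SW_p(\mu,\nu):=\Big(\E\big[\W_p^p(\mathfrak p^{\Theta}_\sharp\mu,\mathfrak p^{\Theta}_\sharp\nu)\big]\Big)^{1/p}
\qquad\text{and}\qquad
\MSW_p(\mu,\nu):=\max_{\theta\in\sph}\W_p(\pr\mu,\pr\nu),
\end{equation}
where $\pr\mu$ is the law of $\theta^\intercal X$ for $X\sim\mu$, and $\Theta$ is uniform on the unit sphere $\sph$. These distances are used because they behave well in high dimensions. Nietert, Sadhu, Goldfeld, and Kato \cite{nsgk} quantified this for sampling error, for robustness to outliers, and for computation, and sharper sampling bounds are now available \cite{bartl,boedihardjo}. The present paper asks whether the robustness and the computational tractability can be had together.

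\subsection{Robustness and Computational Aspects of Max-Sliced Distances}

Let $\cG_q(\sigma)$ be the class of distributions whose projections have central $q$th moments at most $\sigma^q$. If an $\eps$-fraction of the data is corrupted, the minimax risk over $\cG_q(\sigma)$ under $\MSW_p$ is of order $\sigma\eps^{1/p-1/q}$, with no dependence on $d$ \cite[Theorem 2]{nsgk}. For $p<q=2$ a spectral algorithm attains this rate \cite[Proposition 4]{nsgk}; see \cite{ngs,pittas} for extensions to local perturbations. Efficient methods that benefit from more than two moments rely on sum-of-squares certificates of the moment bounds \cite{hl18,kss}. Such certificates exist under stronger conditions, for instance sub-Gaussianity \cite{dhpt}. Under moment bounds alone and for $p>2$, we know of no efficient estimator whose error even tends to zero with $\eps$.

Two kinds of lower bounds bear on this gap. Hopkins and Li \cite{hl19} showed that certifying moment bounds or resilience is hard under the small-set expansion hypothesis, and they gave a direct reduction to robust mean estimation from a nonstandard variant of that hypothesis. Statistical query and sum-of-squares lower bounds \cite{dks,dkpp} concern restricted algorithms and limited sample sizes. Neither rules out general estimators under a standard worst-case assumption. There are two obstacles to doing so for $\MSW_p$. First, an estimator is only required to work when a small fraction of the data explains \emph{all} heavy-tailed directions, and hard instances of certification need not have this property. Second, the loss is itself hard to evaluate, so a reduction cannot check what the estimator returns. The latter difficulty also arises for tensor estimation in spectral norm \cite{tang}.

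As for computing $\MSW_p$, the guarantees in \cite{nsgk} are either local or exponential in $d$, and that work asks which conditions on the distributions permit faster global guarantees. Exact computation of the kernel max-sliced distance is NP-hard \cite{wang}, and statistical query lower bounds are known in the spiked transport model \cite{nwr}. Closest to our approach, Barak et al.\ \cite{bbhksz} related the maximal fourth moment of a projection to the problem of finding product states. Using the work of Harrow and Montanaro \cite{hm}, they showed that this moment is hard to approximate under the exponential time hypothesis (ETH).

\subsection{Contributions}

We use randomized ETH, and no other unproven assumption, to (i)~determine the risk of efficient robust estimation under $\MSW_p$ for all $2<p<q$; (ii)~show that any law can be hidden among Gaussian projections; and (iii)~find the best resilience bound that can be efficiently certified.

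Our main result is Theorem~\ref{thm:robust}. It shows that the best error attainable in polynomial time over $\cG_q(\sigma)$ is of order $\sigma$, up to a factor depending only on $p$ and $q$, however small $\eps>0$ is. The unrestricted risk $\sigma\eps^{1/p-1/q}$ tends to zero, so the ratio between the two is unbounded. The estimator may use time and samples $d^{f(\eps)}$ for an arbitrary function $f$, and it need not filter, reweight, or certify anything.

The first ingredient is Theorem~\ref{thm:hide}. Given a Boolean formula, we construct an isotropic point cloud. If the formula is unsatisfiable, the cloud is close to the standard Gaussian in $\MSW_q$. If it is satisfiable, some projection is close to a law $A$ of our choice, subject only to having mean zero and unit variance. Hence no nontrivial additive approximation of the max-sliced distance to the Gaussian is efficiently computable. With a two-point law $A$ we obtain hardness of certifying resilience, with the exact constant, from ETH rather than from small-set expansion.

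The second ingredient, Proposition~\ref{prop:elim}, is an unconditional reduction that overcomes both obstacles above. We mix many clouds of which only one is heavy-tailed, so that the input is a legitimate contamination. We also attach to every data point a masked, locally checkable proof, which forces an accurate estimator to reproduce most of the clouds coordinate by coordinate. The estimator cannot keep doing this for the heavy-tailed cloud once the coordinates are chosen adaptively, and this lets us identify a light-tailed one.

Our lower bounds on running time are quasi-polynomial. For $p\le2$ we obtain hardness of computation and certification, but not of estimation; see Remark~\ref{rem:small-p}.

\section{Background and Preliminaries}

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix, or tensor, and $\|\xi\|_r:=(\E|\xi|^r)^{1/r}$ for a random variable $\xi$. The positive part of a symmetric matrix $\Delta$ is $\Delta_+$, and $[m]:=\{1,\dots,m\}$. Let $\cP_q(\R^d)$ be the set of probability measures with finite $q$th moment, and let $\mu f:=\int f\,d\mu$. The standard Gaussian measure on $\R^d$ is $\gamma_d$, and $G\sim\gamma_1$. A distribution is \emph{isotropic} if it has mean zero and identity covariance. A \emph{point cloud} is a finite sequence of points, identified with its empirical measure. The \emph{size} of a 3-CNF formula is its number of clauses.

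\paragraph{Moment classes and resilience.} For laws on $\R$, the distance $\W_p$ is the $L^p(0,1)$ distance between their quantile functions. We write $F_\mu^{-1}(\cdot\,;\theta)$ for the quantile function of $\pr\mu$ and set
\[
\cG_q(\sigma):=\Big\{\mu\in\cP_q(\R^d):\ \sup_{\theta\in\sph}\mu|\theta^\intercal(x-\mu x)|^q\le\sigma^q\Big\}.
\]
Resilience \cite{scv} measures how far the mean can move when an $\eps$-fraction of the mass is deleted: $\res_\eps(\mu)$ is the supremum of $\|\nu x-\mu x\|$ over probability measures $\nu\le\mu/(1-\eps)$. In each direction it is optimal to delete the upper tail, so for centered $\mu$,
\begin{equation}\label{eq:res}
\res_\eps(\mu)=\sup_{\theta\in\sph}\frac1{1-\eps}\int_{1-\eps}^1F_\mu^{-1}(u;\theta)\,du .
\end{equation}
By the Cauchy--Schwarz inequality, every isotropic $\mu$ has $\res_\eps(\mu)\le\sqrt{\eps/(1-\eps)}$. In contrast, $\res_\eps(\gamma_d)=\res_\eps(\gamma_1)\asymp\eps\sqrt{\log(1/\eps)}$ for $\eps\le1/2$. Up to constants, $\res_\eps$ also equals resilience with respect to $\MSW_1$ \cite[Proposition 3]{nsgk}.

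\paragraph{Computational model.} All algorithms are randomized. By \emph{ETH} we mean the hypothesis that no bounded-error algorithm decides satisfiability of 3-CNF formulas of size $s$ in time $2^{o(s)}$ \cite{ipz}. An algorithm is \emph{efficient} if it runs in time $\exp(O((\log n)^{2-\zeta}))$ for some $\zeta\in(0,1]$, where $n$ is the input length or, for an estimator, the dimension. Every polynomial-time algorithm is efficient. Real numbers are rounded to polynomially many bits. We suppress the rounding errors, since all our estimates have slack.

An \emph{estimator} is given $d$ and access to i.i.d.\ samples from an unknown $\tilde\mu$ on $\R^d$. It returns a distribution $\hat\nu$ in the form of a circuit that samples from it. This covers weighted point sets as well as trained generative models. The estimator \emph{has error $r$ on $\cG$ at level $\eps$} if
\[
\PP\big(\MSW_p(\hat\nu,\mu)\le r\big)\ge\tfrac23\qquad\text{whenever }\ \tilde\mu=(1-\eps)\mu+\eps\kappa,\quad\mu\in\cG,
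\]
for every $d$ and every probability measure $\kappa$. This is Huber's contamination model. It is more restrictive than total variation contamination, so our lower bounds hold in that model too. Let $\Reff(\MSW_p,\cG,\eps)$ be the infimum of the errors of efficient estimators.

\section{Hidden Projections}

The mean and variance of every projection of a point cloud are determined by its mean and covariance. The next result shows that, in the worst case, an efficient algorithm cannot rule out any projected law that is consistent with this information.

\begin{theorem}[Any law can be hidden]\label{thm:hide}
Fix $q\ge2$, $\eta>0$, and an isotropic law $A\in\cP_q(\R)$. There is an algorithm that maps a 3-CNF formula of size $s$, in time $\exp(\sqrt s\,\polylog s)$, to a point cloud $\kappa$ in some $\R^d$. With probability $1-O(s^{-2})$, the cloud is isotropic and the following hold:
\begin{enumerate}
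\item[(i)] if the formula is unsatisfiable, then $\MSW_q(\kappa,\gamma_d)\le\eta$;
\item[(ii)] if the formula is satisfiable, then $\W_q(\pr\kappa,A)\le\eta$ for some $\theta\in\sph$.
\end{enumerate}
In particular, under ETH no efficient algorithm distinguishes isotropic point clouds with the property in (i) from those with the property in (ii).
\end{theorem}

The proof, in Appendix~\ref{app:hide}, starts from the reduction of \cite{abdfs,hm}. From it we build, for each $j\le t$, a space of symmetric tensors of order $j$. For a satisfiable formula these spaces contain the powers $x^{\otimes j}$ of a single unit vector. For an unsatisfiable one, every flattening of every unit tensor in them has small operator norm. The coordinates of our random vector are the Hermite polynomials in a Gaussian vector $g$ that these tensors define. In the first case every standardized polynomial of degree at most $t$ in $x^\intercal g$ is a projection. In the second case all projections are nearly Gaussian, by the argument behind the central limit theorem for Gaussian chaos \cite{np}.

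Let $\mathfrak d_p$ be the supremum of $\W_p(A,\gamma_1)$ over isotropic $A\in\cP_{p}(\R)$. This is the trivial upper bound on $\MSW_p(\kappa,\gamma_d)$ for isotropic clouds $\kappa$. One has $\mathfrak d_2=\sqrt2$ and $\mathfrak d_p=\infty$ for $p>2$.

\begin{corollary}[Computation and certification]\label{cor:cert}
Assume ETH and fix $\eta>0$. In each of the following items, no efficient algorithm distinguishes between the two alternatives for an isotropic point cloud $\kappa$.
\begin{enumerate}
\item[(a)] For $p\ge1$ and $\eta<r<\mathfrak d_p$: \ $\MSW_p(\kappa,\gamma_d)\le\eta$, \ or \ $\MSW_p(\kappa,\gamma_d)\ge r$.
\item[(b)] For $0<\eps\le1/2$: \ $\res_\eps(\kappa)\le\res_\eps(\gamma_1)+\eta$, \ or \ $\res_\eps(\kappa)\ge\sqrt{\eps/(1-\eps)}-\eta$.
\item[(c)] For $2<p\le q$ and $C<\infty$: \ $\kappa\in\cG_q(\|G\|_q+\eta)$, \ or \ $\kappa\notin\cG_p(C)$.
\end{enumerate}
\end{corollary}

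Corollary~\ref{cor:cert} is derived in Appendix~\ref{app:cert}.

\begin{remark}[Comparison to \cite{bbhksz,hl19}]
Hardness of certifying resilience and moment bounds was derived in \cite{hl19} from the small-set expansion hypothesis, which is not known to follow from ETH. The ETH-based result of \cite{bbhksz} gives a large multiplicative gap for the maximal fourth moment, but does not prescribe the projected laws. That additional control is needed both for item (b) and for Section~\ref{sec:robust}, where a constant share of the \emph{variance} must lie in the far tail.
\end{remark}

\begin{remark}[Comparison to hidden-direction models]
The distributions used in \cite{dks,clwe} follow a law $A$ in one direction and are independent Gaussians in the others. For fixed $A$, the first moment tensor that differs from the Gaussian one detects the hidden direction in polynomial time, given polynomially many samples. Super-polynomial lower bounds in that model thus need $A$ to match more and more Gaussian moments. Theorem~\ref{thm:hide} needs only two.
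\end{remark}

\begin{remark}[Sub-exponential tails]
If $A$ is the law of $(G^2-1)/\sqrt2$, the population constructed in the proof is a quadratic function of a Gaussian vector. Its projections are sub-exponential with a universal constant, like those of an isotropic log-concave law. So these tail bounds alone do not allow $\MSW_p(\mu,\gamma_d)$ to be approximated efficiently from samples within a small universal constant.
\end{remark}

\section{Robust Estimation}\label{sec:robust}

Without computational constraints, polynomially many samples suffice for error $O(\sigma\eps^{1/p-1/q})$ on $\cG_q(\sigma)$ \cite[Theorem 2 and Proposition 2]{nsgk}. For efficient estimators the dependence on $\eps$ disappears.

\begin{theorem}[Risk of efficient robust estimation]\label{thm:robust}
Assume ETH. For every $p>2$ there is $c_p>0$ such that, for all $q>p$, $\sigma>0$, and $0<\eps\le1/20$,
\[
\frac{c_p\,\sigma}{q}\ \le\ \Reff\big(\MSW_p,\cG_q(\sigma),\eps\big)\ \le\ \sigma\big(1+O(\sqrt\eps)\big).
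\]
The upper bound is attained by a point mass at a robust estimate of the mean.
\end{theorem}

The lower bound rests on the following unconditional statement. Fix $2<p<q$. Call a cloud $x_1,\dots,x_N\in\R^m$ \emph{light} if
\[
\Big(\frac1N\sum_{i=1}^N|\theta^\intercal x_i|^r\Big)^{1/r}\le\sqrt r+1\qquad\text{for all unit vectors $\theta$ and }r\in\{p,q\},
\]
and call it \emph{$H$-spiked} if some unit vector $w$ satisfies
\begin{equation}\label{eq:spiked}
\frac1N\sum_{i=1}^N(w^\intercal x_i)^2\,\ind\{|w^\intercal x_i|\ge H\}\ge\frac12 .
\end{equation}

\begin{proposition}[Estimators identify light clouds]\label{prop:elim}
For every $p>2$ there is $c>0$ such that for all $q>p$ and $0<\eps<1/2$ there are constants $J$ and $H$ with the following property. Suppose an estimator has error $c$ on $\cG_q(4q)$ at level $\eps$. Consider $J$ clouds of $N$ points in $\R^m$, with $N$ a power of two, of which one is $H$-spiked and the other $J-1$ are light. Then one can output the index of one of these $J-1$ clouds with probability at least $1-e^{-N}$. The running time, the number of calls to the estimator and to its output, and the dimension of these calls are polynomial in $N$ and $m$.
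\end{proposition}

Proposition~\ref{prop:elim} is proven in Appendix~\ref{app:elim}. We feed the estimator a mixture with one component per cloud, so that the spiked component plays the role of the contamination. Every sample carries a probabilistically checkable proof (PCP) that it was generated correctly. Each bit of the proof is split into two random signs, which makes the proof sub-Gaussian while leaving it checkable from six coordinates at a time. An accurate output must pass these checks. Most of its draws can therefore be decoded to points of the mixture, with a residual that is small in each \emph{coordinate} direction. On the spiked component, however, the residual must be large in the unknown direction $w$, because the output has bounded $p$th moments. We exploit this by rotating the clouds between calls, so that directions with large past residuals become coordinates.

The use of PCPs to force a synthetic distribution to consist of valid records is due to Ullman and Vadhan \cite{uv}, who combined it with digital signatures to prove hardness of private data release. The rule for rotating is an instance of Blackwell's approachability strategy \cite{blackwell}.

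Theorem~\ref{thm:robust} is deduced in Appendix~\ref{app:robust}. After isolating a unique satisfying assignment \cite{vv}, we keep $J$ candidate prefixes of it, convert them to clouds with Theorem~\ref{thm:hide}, and use Proposition~\ref{prop:elim} to discard a wrong one. Pruning arguments of this kind appear in the study of membership comparable sets \cite{ogihara}.

\begin{remark}[Population limit and higher-dimensional slices]
The reduction constructs a sampler for the contaminated distribution, so the lower bound persists if the estimator receives that sampler instead of samples. It also holds for max-slicing over $k$-dimensional subspaces, since that distance dominates $\MSW_p$.
\end{remark}

\begin{remark}[Average-slicing]
There is no such gap for $\SW_p$. For $\mu\in\cG_q(\sigma)$, the $L^q(\mu)$ norm of $\|x-\mu x\|$ is $O(r)$ with $r=\sigma\sqrt{\max\{1,d/q\}}$ \cite{nsgk}. Discard all mass farther than a constant multiple of $r\eps^{-1/q}$ from a robust estimate of the mean. The remaining law is $O(\eps)$-close to $\mu$ in total variation and obeys the same moment bound, so by H\"older's inequality it is within $O(r\eps^{1/p-1/q})$ of $\mu$ in $\W_p$. Since $\SW_p\lesssim\sqrt{\min\{1,p/d\}}\,\W_p$, this is the minimax rate of \cite[Theorem 2]{nsgk}.
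\end{remark}

\begin{remark}[The case $p\le2$]\label{rem:small-p}
The spiked cloud in our reduction has the same bound on its variance as the light ones. Keeping it costs only $O(\eps^{1/p})$ in $\MSW_p$ when $p\le2$, so the argument gives nothing in that range. Corollary~\ref{cor:cert}(b) excludes methods that beat the $\sqrt\eps$ rate for $\MSW_1$ by certifying resilience. We do not know whether ETH excludes all methods.
\end{remark}

\section{Summary and Concluding Remarks}

We have established three limits of max-sliced Wasserstein distances under ETH:
\begin{itemize}
\item \textbf{Robust estimation:} For $2<p<q$, the risk of efficient estimators over $\cG_q(\sigma)$ is of order $\sigma$ at every small contamination level, whereas the minimax risk is of order $\sigma\eps^{1/p-1/q}$.
\item \textbf{Global computation:} For isotropic data, the distance to the Gaussian cannot be efficiently located within any proper subinterval of its trivial range.
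\item \textbf{Certification:} The bound $\sqrt{\eps/(1-\eps)}$ is the best resilience guarantee that can be efficiently certified for all isotropic data with nearly Gaussian projections.
\end{itemize}
The main question left open is the complexity of estimation for $p\le2$. A second question is whether the quasi-polynomial bounds can be raised to NP-hardness. All our reductions after Lemma~\ref{lem:hm} run in polynomial time, so NP-hardness of the product state problem in that lemma would give all of our results for polynomial-time algorithms, assuming only $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

\appendix

\section{Auxiliary Results}

\subsection{Product states}

For an operator $0\preceq Q\preceq I$ on $\C^D\otimes\C^D$, let $h(Q)$ be the maximum of $\langle a\otimes b,Q(a\otimes b)\rangle$ over unit vectors $a,b\in\C^D$. We use the following theorem of Harrow and Montanaro, which builds on \cite{abdfs}. It is their two-prover protocol for 3-SAT with perfect completeness and amplified soundness; see also \cite[Section 9]{bbhksz}.

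\begin{lemma}[\cite{hm}]\label{lem:hm}
Fix $\delta>0$. A 3-CNF formula of size $s$ can be mapped in time $\exp(\sqrt s\,\polylog s)$ to an operator $0\preceq Q\preceq I$ on $\C^D\otimes\C^D$ such that $h(Q)=1$ if the formula is satisfiable and $h(Q)\le\delta^2$ otherwise.
\end{lemma}

By padding with zeros we may assume that $D$ depends only on $s$ and $\delta$.

\subsection{Gaussian chaos}

Let $g$ be a standard Gaussian vector in a Euclidean space $V$, and let $\He_j$ be the monic Hermite polynomial of degree $j$. Let $I_j$ be the linear map on symmetric tensors in $V^{\otimes j}$ with $I_j(x^{\otimes j})=\He_j(\langle x,g\rangle)$ for unit vectors $x$. For $j\ge1$ the variables $I_j(w)$ are centered, different orders are orthogonal, and $\E[I_j(w)^2]=j!\,\|w\|^2$.

The diagram formula \cite[Chapters 3 and 7]{janson} expresses $\E\prod_{a=1}^rI_{j_a}(w_a)$ as a sum over the perfect matchings of the $j_1+\dots+j_r$ tensor slots that never match two slots of the same factor. Each matching contributes the corresponding full contraction of $w_1,\dots,w_r$.

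Call a symmetric tensor $w$ of order $j$ \emph{$\delta$-flat} if $|\langle w,u\otimes u'\rangle|\le\delta\|w\|\|u\|\|u'\|$ for all $1\le k<j$, $u\in V^{\otimes k}$, and $u'\in V^{\otimes(j-k)}$. The next lemma is standard (cf.\ \cite{np}), and we include its short proof.

\begin{lemma}\label{lem:chaos}
Let $f=\sum_{j=1}^tI_j(w_j)/\sqrt{j!}$ with $\sum_j\|w_j\|^2=1$. For every integer $r\ge1$ there is $C_{r,t}$, independent of $V$, such that $|\E f^r|\le C_{r,t}$. If every $w_j$ is $\delta$-flat, then $|\E f^r-\E G^r|\le C_{r,t}\,\delta$.
\end{lemma}

\begin{proof}
Expand $\E f^r$ by the diagram formula. The number of terms depends only on $r$ and $t$. View each term as a loopless multigraph on $r$ vertices, with one tensor per vertex. Contracting two tensors along all edges between them creates no loop, and by the Cauchy--Schwarz inequality the norm of the result is at most the product of the two norms. Repeating this shows that every term has absolute value at most $1$.

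The terms whose connected components all have two vertices sum to $\E G^r$. Indeed, each pairing of the $r$ vertices contributes $(\sum_j\|w_j\|^2)^{r/2}=1$. Any other term has a component with at least three vertices. It then contains adjacent vertices $a,b$ such that $a$ also has an edge that does not go to $b$. The contraction of $a$ with $b$ multiplies a nontrivial flattening of the tensor at $a$ by a flattening of the tensor at $b$. Under the flatness assumption its norm is at most $\delta$, and hence so is the absolute value of the term.
\end{proof}

\subsection{Locally checkable tags}

Bits take values in $\{\pm1\}$. We use two standard facts.

First, there are a constant $\alpha\in(0,1/4)$ and binary codes of every message length, with polynomial-time encoding and decoding, that correct a $2\alpha$-fraction of errors \cite{spielman}. We let the decoder return some message on every input.

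Second, PCPs of proximity exist \cite{bghsv,dr}. That is, there is $\alpha'>0$, depending only on $\alpha$, such that any Boolean circuit $\Gamma$ can be converted in polynomial time to a 3-CNF formula $\Psi_\Gamma(u,y)$ with two properties. If $\Gamma$ accepts $u$, then a string $y$ such that $(u,y)$ satisfies $\Psi_\Gamma$ can be computed in polynomial time. If $(u,y)$ violates less than an $\alpha'$-fraction of the clauses, then $u$ differs from an accepted input in at most an $\alpha$-fraction of its positions.

\begin{lemma}\label{lem:tag}
There is a universal constant $C_0$ with the following property. Given Boolean circuits $(h_b)_{b\in\mathcal B}$ on a common input $\omega$, one can construct in polynomial time a 3-CNF formula $\Psi$ and polynomial-time maps $\Enc$ and $\Dec$ such that:
\begin{enumerate}
\item[(i)] $\Enc(\omega)$ satisfies $\Psi$, and for each $b\in\mathcal B$ it has a coordinate $\Enc(\omega)_b=h_b(\omega)$;
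\item[(ii)] if a random string $z$ violates each clause of $\Psi$ with probability at most $\eta$, then $\PP\big(z_b\ne h_b(\Dec(z))\big)\le C_0\eta$ for every $b\in\mathcal B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathrm{Code}(\omega)$ be the codeword of $\omega$, and let $\ell$ be its length. Let $\Gamma_b$ accept exactly the strings that consist of some $\mathrm{Code}(\omega)$ followed by $\ell$ copies of $h_b(\omega)$. It has polynomial size, as it can decode and re-encode its input. In $\Psi_{\Gamma_b}$, take the first $\ell$ variables to be a block $z_0$ shared by all $b$, identify the next $\ell$ variables with a single variable $z_b$, and use separate auxiliary variables $y_b$. Let $\Psi$ be the conjunction of these formulas. Let $\Enc(\omega)$ consist of $\mathrm{Code}(\omega)$, the bits $h_b(\omega)$, and the satisfying strings $y_b$. Let $\Dec$ decode $z_0$. Then (i) holds.

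Fix $b$. By Markov's inequality, $z$ violates less than an $\alpha'$-fraction of the clauses of $\Psi_{\Gamma_b}$, except with probability $\eta/\alpha'$. In that case $(z_0,z_b,\dots,z_b)$ differs in at most $2\alpha\ell<\ell$ positions from the accepted string of some $\omega$. This forces $\Dec(z)=\omega$ and $z_b=h_b(\omega)$. So (ii) holds with $C_0=1/\alpha'$.
\end{proof}

\subsection{From projections to low-dimensional marginals}

\begin{lemma}\label{lem:cw}
For all $M,\eta>0$ there is $c\in(0,1]$ with the following property. Let $\mu,\nu$ be laws on $\R^d$ with $\MSW_1(\mu,\nu)\le c$ and $\mu x_i^2\le M^2$ for all $i$. Then their marginals on any set of at most six coordinates can be coupled so as to be at distance less than $\eta$ with probability at least $1-\eta$.
\end{lemma}

\begin{proof}
Otherwise there are laws $\mu_n,\nu_n$ on a fixed $\R^k$, $k\le6$, that admit no such coupling, with $\MSW_1(\mu_n,\nu_n)\to0$ and $\mu_n\|x\|^2\le6M^2$. By tightness, $\mu_n$ converges weakly along a subsequence. The characteristic functions of $\mu_n$ and $\nu_n$ differ at $u$ by at most $\|u\|\,\MSW_1(\mu_n,\nu_n)$, so $\nu_n$ has the same limit. The Prokhorov distance between $\mu_n$ and $\nu_n$ thus tends to zero along the subsequence, and Strassen's coupling theorem gives a contradiction.
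\end{proof}

\section{Proofs of Results in the Main Text}

\subsection{Proof of Theorem~\ref{thm:hide}}\label{app:hide}

\underline{Step 1: constants.} The law $A$ is that of a function of $G$ lying in $L^q(\gamma_1)$, and polynomials are dense in this space. After centering and rescaling an approximating polynomial, we obtain
\[
\phi=\sum_{j=1}^t\phi_j\frac{\He_j}{\sqrt{j!}},\qquad\sum_{j=1}^t\phi_j^2=1,
\]
such that the law $A'$ of $\phi(G)$ satisfies $\W_q(A',A)\le\eta/3$.

Convergence of all moments to those of $\gamma_1$ implies convergence in $\W_q$. Hence there are an integer $r_0\ge q$ and $\eta_0>0$ such that any law whose first $r_0$ moments are within $\eta_0$ of those of $\gamma_1$ is within $\eta/2$ of $\gamma_1$ in $\W_q$. Choose $\delta>0$ with $2\delta\,C_{r,t}\le\eta_0/2$ for all $r\le r_0$, and let $Q$ be the operator from Lemma~\ref{lem:hm}.

\medskip\noindent\underline{Step 2: the tensor spaces.} Let $V$ be the real Euclidean space of Hermitian operators on $\C^D\otimes\C^D$, with the Hilbert--Schmidt inner product. Listing matrix entries embeds $V$ isometrically in $(\C^D)^{\otimes4}$. Under this embedding the projector onto $a\otimes b$ becomes $a\otimes b\otimes\bar a\otimes\bar b$. Likewise, $V^{\otimes j}$ embeds in $((\C^D)^{\otimes4})^{\otimes j}$.

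For $1\le k<j$, let $Q_k$ act as $Q$ on the first factor $\C^D$ of slot $k$ and the second factor $\C^D$ of slot $k+1$, and as the identity elsewhere. On symmetric tensors in $V^{\otimes j}$, the real quadratic form $w\mapsto\langle w,Q_kw\rangle$ does not depend on $k$ and has eigenvalues in $[0,1]$. For $j\ge2$, let $W_j$ be the span of its eigenvectors with eigenvalue at least $1-\delta^2$. Set $W_1=V$.

Suppose the formula is satisfiable. Then $Q(a\otimes b)=a\otimes b$ for some unit vectors $a,b$. The unit vector $x=a\otimes b\otimes\bar a\otimes\bar b\in V$ satisfies $Q_kx^{\otimes j}=x^{\otimes j}$, so $x^{\otimes j}\in W_j$ for every $j$.

Suppose the formula is unsatisfiable. Take unit tensors $w\in W_j$, $u\in V^{\otimes k}$, and $u'\in V^{\otimes(j-k)}$. Since $0\preceq Q_k\preceq I$,
\[
\|w-Q_kw\|^2\le\langle w,(I-Q_k)w\rangle\le\delta^2 .
\]
Let $\varrho$ and $\varrho'$ be the partial traces of $uu^*$ and $u'u'^*$ onto the two factors on which $Q_k$ acts. Each is a convex combination of rank-one projectors, so
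\[
\|Q_k(u\otimes u')\|^2\le\langle u\otimes u',Q_k(u\otimes u')\rangle=\Tr\big[Q(\varrho\otimes\varrho')\big]\le h(Q)\le\delta^2 .
\]
Therefore $|\langle w,u\otimes u'\rangle|\le\|w-Q_kw\|+\|Q_k(u\otimes u')\|\le2\delta$. That is, every tensor in $W_j$ is $2\delta$-flat.

\medskip\noindent\underline{Step 3: the population.} Identify $W_1\oplus\dots\oplus W_t$ with $\R^d$, where $d\le\bar d:=tD^{4t}$. Define a random vector $X\in\R^d$ by
\[
\theta^\intercal X=\sum_{j=1}^t\frac{I_j(w_j)}{\sqrt{j!}}\qquad\text{for }\theta=(w_1,\dots,w_t).
\]
It is isotropic and can be sampled in time $D^{O(t)}$. If the formula is satisfiable, the unit vector $\theta^*=(\phi_jx^{\otimes j})_{j\le t}$ gives $(\theta^*)^\intercal X=\phi(\langle x,g\rangle)\sim A'$. If it is unsatisfiable, Lemma~\ref{lem:chaos} shows that the first $r_0$ moments of every projection of $X$ are within $\eta_0/2$ of those of $\gamma_1$.

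\medskip\noindent\underline{Step 4: the point cloud.} Let $N$ be the least power of two with $N\ge s^4\bar d^{\,r_0}$, and let $\kappa_0$ be the empirical measure of $N$ independent copies of $X$. For $r\le r_0$, Lemma~\ref{lem:chaos} gives $\E\|X\|^{2r}\le C_{2r,t}\,d^r$, and so
\[
\E\big\|\kappa_0(x^{\otimes r})-\E X^{\otimes r}\big\|^2\le\frac{C_{2r,t}\,d^r}{N}=O(s^{-4}).
\]
Thus, with probability $1-O(s^{-2})$, the first $r_0$ moments of all projections of $\kappa_0$ are within $1/s$ of their population values. In the unsatisfiable case this gives $\MSW_q(\kappa_0,\gamma_d)\le\eta/2$ for large $s$.

In the satisfiable case, the projection of $\kappa_0$ on $\theta^*$ is an empirical measure of the fixed law $A'$. A $\W_q$-ball around $A'$ contains a neighborhood defined by the integrals of finitely many continuous functions of growth $O(1+|y|^q)$. Since $A'$ has all moments, Chebyshev's inequality shows that this projection is within $\eta/3$ of $A'$ with probability $1-O(1/N)$.

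Finally, $\kappa_0$ has mean $O(1/s)$ and covariance $I+O(1/s)$ in operator norm. Let $\kappa$ be its centered and whitened version. The projections of $\kappa$ are those of $\kappa_0$, up to a bijection of the directions, a shift of size $O(1/s)$, and a factor $1+O(1/s)$. Both (i) and (ii) follow for large $s$.

An efficient algorithm applied to $\kappa$ runs in time $\exp\big(O((\sqrt s\,\polylog s)^{2-\zeta})\big)=2^{o(s)}$, which proves the last assertion.\qed

\subsection{Proof of Corollary~\ref{cor:cert}}\label{app:cert}

In each case we apply Theorem~\ref{thm:hide} with a sufficiently small accuracy. For (a), take $q=\max\{p,2\}$ and a law $A$ with $\W_p(A,\gamma_1)>r$.

For (b), take $q=2$, and let $A$ put mass $\eps$ at $\sqrt{(1-\eps)/\eps}$ and mass $1-\eps$ at $-\sqrt{\eps/(1-\eps)}$. The expression inside the supremum in \eqref{eq:res} equals $\sqrt{\eps/(1-\eps)}$ for this law, and it is $2$-Lipschitz in the projected law with respect to $\W_1$.

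For (c), take
\begin{equation}\label{eq:AH}
A_H:=\Big(1-\frac1{4H^2}\Big)\delta_0+\frac1{8H^2}\big(\delta_{2H}+\delta_{-2H}\big).
\end{equation}
This law is isotropic, and its $L^p$ norm $(2H)^{1-2/p}$ exceeds $C+1$ for large $H$. Letting $H\to\infty$ also gives the values of $\mathfrak d_p$ stated before the corollary.\qed

\subsection{Proof of Proposition~\ref{prop:elim}}\label{app:elim}

Write the clouds as $(x^j_i)_{i\in\Z_N}$ for $j\in[J]$. Let $j^*$ be the spiked index, and let $w$ be as in \eqref{eq:spiked}. The algorithm uses neither of these.

\medskip\noindent\underline{Step 1: constants.} Put $M=7p$ and $\tau=10^{-3}$. Choose $\beta>0$ so small that
\begin{equation}\label{eq:beta}
4\beta^2+M^2(3M\beta)^{1-2/p}\le10^{-4}\tau ,
\end{equation}
and let $\Lambda=\beta\Z\cap[-1/\beta,1/\beta]$. Choose $\eta>0$ with $(C_0+1)|\Lambda|\,\eta\le\beta$. In particular $\eta\le\beta$ and $(C_0+1)\eta\le10^{-4}$. Let $c$ be given by Lemma~\ref{lem:cw} for $M$ and $\eta$. All of these constants depend only on $p$.

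Now let $J\ge\max\{64,1/\eps\}$ be a power of two, set $L=\lceil2J\log(100J)\rceil$, and choose $H$ with
\begin{equation}\label{eq:H}
(2/H)^{p-2}\cdot100LM^p\le\tfrac1{40}.
\end{equation}
Finally, put $\cE=\Z_N\times[m]^J$, $B=10^4M^2|\cE|$, and $T=\lceil(2B/\tau)^2\rceil$.

\medskip\noindent\underline{Step 2: the contaminated distribution.} The algorithm maintains symmetric $m\times m$ matrices $\Delta_1,\dots,\Delta_J$. Given these, choose orthogonal matrices $O_j$ such that $O_j\Delta_jO_j^\intercal$ is diagonal. Let $\pi_j$ be the probability vector on $[m]$ proportional to the positive parts of the diagonal entries, or the uniform vector if none is positive. Then
\begin{equation}\label{eq:plus}
(\Delta_j)_+=\Tr\big[(\Delta_j)_+\big]\;O_j^\intercal\,\mathrm{diag}(\pi_j)\,O_j .
\end{equation}

Write the elements of $\cE$ as $e=(k,l_1,\dots,l_J)$. A \emph{$j$-fiber} is a set of $m$ elements obtained by varying $l_j$ and fixing the other entries. For every $j$, the $j$-fibers partition $\cE$ and are indexed by $\Z_N\times[m]^{J-1}$. For a fiber $f$, write $k(f)$ for its first entry, and write $y_f\in\R^m$ for the restriction of $y\in\R^{\cE}$ to $f$. Define probability weights on $\cE$ and on the $j$-fibers by
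\[
\lambda(e)=\frac1N\prod_{a=1}^J\pi_a(l_a),\qquad\lambda_j(f)=\frac1N\prod_{a\ne j}\pi_a(l_a).
\]
Thus $\lambda(e)=\lambda_j(f)\pi_j(l_j)$ for $e\in f$, and $k(f)$ is uniform on $\Z_N$ under $\lambda_j$.

A \emph{message} is a triple $\omega=(j,i,\xi)$ with $j\in[J]$, $i\in\Z_N$, and $\xi\in\{\pm1\}^{\Z_N\times[m]^{J-1}}$. Since $J$ and $N$ are powers of two, messages are exactly the bit strings of a certain length. Define $X(\omega)\in\R^{\cE}$ by
\[
X(\omega)_f=\xi_f\,O_j\,x^j_{i+k(f)}\qquad\text{for every $j$-fiber }f .
\]
So a single vector $X(\omega)$ contains every point of cloud $j$ equally often, up to signs and a rotation.

Apply Lemma~\ref{lem:tag} to the following functions of $\omega$, each of which has a circuit of polynomial size:
\[
h_S(\omega)=1\iff j\in S\quad(S\subseteq[J]),\qquad\quad h_{e,v}(\omega)=1\iff X(\omega)_e\ge v\quad(e\in\cE,\ v\in\Lambda).
\]
Let $\kappa_j$ be the law of
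\begin{equation}\label{eq:sample}
\big(X(\omega),\ U,\ U\odot\Enc(\omega)\big),\qquad\omega=(j,i,\xi).
\end{equation}
Here $i$, $\xi$, and the sign vector $U$ are independent and uniform, and $\odot$ is the coordinatewise product. Set
\[
\tilde\mu=\frac1J\sum_{j=1}^J\kappa_j,\qquad\mu=\frac1{J-1}\sum_{j\ne j^*}\kappa_j .
\]
The law $\tilde\mu$ can be sampled in polynomial time. As $J\ge1/\eps$, it is an $\eps$-contamination of $\mu$.

We check the moments of $\mu$. Each $\kappa_j$ is centered. Let $j\ne j^*$, $r\in\{p,q\}$, and $\theta\in\R^{\cE}$. Khintchine's inequality in $\xi$, followed by Minkowski's inequality in $i$, gives
\[
\|\theta^\intercal X(\omega)\|_r^2\le r\,\Big\|\sum_f\big(\theta_f^\intercal O_jx^j_{i+k(f)}\big)^2\Big\|_{r/2}\le r\,(\sqrt r+1)^2\,\|\theta\|^2 .
\]
Each of the other two blocks in \eqref{eq:sample} is a uniform sign vector, so its projections have $L^r$ norm at most $\sqrt r$. Since $\sqrt r(\sqrt r+3)\le4r$, we conclude that $\mu\in\cG_p(4p)\cap\cG_q(4q)$.

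\medskip\noindent\underline{Step 3: the algorithm.} Let $(Y,Y',Y'')$ be any point with the block structure of \eqref{eq:sample}. Put
\[
z=\sign(Y'\odot Y''),\qquad\hat\omega=(\hat\jmath,\hat\imath,\hat\xi)=\Dec(z),\qquad Z=Y-X(\hat\omega),
\]
where $\sign(0)=1$. We say that the point \emph{decodes to} $\hat\jmath$. Its \emph{residual matrix} is
\[
R=\sum_{\hat\jmath\text{-fibers }f}\lambda_{\hat\jmath}(f)\;O_{\hat\jmath}^\intercal Z_fZ_f^\intercal O_{\hat\jmath}\ \succeq0 .
\]
The point is \emph{faithful} if $\sum_e\lambda(e)Z_e^2\le\tau$ and $\|Z\|^2\le B$.

\begin{algorithm}[ht]
\caption{Identifying a light cloud}\label{alg}
\begin{algorithmic}
\State Set $\Delta_1=\dots=\Delta_J=0$
\For{$T$ rounds}
\State Construct $\tilde\mu$ from the current matrices as in Step 2
\State Run the estimator on fresh samples from $\tilde\mu$, and draw $L$ points from its output $\hat\nu$
\For{each $j$ to which some faithful draw decodes}
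\State Let $R$ be the residual matrix of the first such draw
\State Set $\Delta_j\gets\Delta_j+R-\tau I$, and give $j$ one vote
\EndFor
\EndFor
\State \textbf{Return} an index with the most votes
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} has the stated complexity, because $J$ is a constant. In Steps 4 and 5 we fix one round and condition on an output with $\MSW_p(\hat\nu,\mu)\le c$. Given the past, this happens with probability at least $2/3$. Every projection of $\hat\nu$ then has $L^p$ norm at most $4p+1\le M$.

\medskip\noindent\underline{Step 4: most indices receive a vote.} Let $(Y,Y',Y'')\sim\hat\nu$. A clause of $\Psi$ involves at most three bits of $z$, and hence at most six coordinates. Under $\mu$ these coordinates are signs, and their products satisfy the clause. Since $\eta<1$, Lemma~\ref{lem:cw} shows that $z$ violates each clause with probability at most $\eta$. By Lemma~\ref{lem:tag},
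\begin{equation}\label{eq:bits}
\PP\big(z_b\ne h_b(\hat\omega)\big)\le C_0\eta\qquad\text{for each of the functions }h_b .
\end{equation}

Apply Lemma~\ref{lem:cw} to the two coordinates that determine $z_S$. Together with \eqref{eq:bits}, this gives
\begin{equation}\label{eq:spread}
\Big|\PP(\hat\jmath\in S)-\frac{|S\setminus\{j^*\}|}{J-1}\Big|\le(C_0+1)\eta\le10^{-4}\qquad\text{for all }S\subseteq[J].
\end{equation}

Next fix $e\in\cE$. For each $v\in\Lambda$, apply Lemma~\ref{lem:cw} to the coordinate $e$ and the two coordinates that determine $z_{e,v}$. Except with probability $\eta$, we have $Y_e>v-\eta$ if $z_{e,v}=1$, and $Y_e<v+\eta$ if $z_{e,v}=-1$. By \eqref{eq:bits} and a union bound, the following holds for all $v\in\Lambda$, except with probability $(C_0+1)|\Lambda|\eta\le\beta$:
\[
X(\hat\omega)_e\ge v\ \Longrightarrow\ Y_e>v-\beta,\qquad\quad X(\hat\omega)_e<v\ \Longrightarrow\ Y_e<v+\beta .
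\]
If also $|Y_e|\le1/(2\beta)$, then $\Lambda$ meets both $[Y_e+\beta,Y_e+2\beta]$ and $[Y_e-2\beta,Y_e-\beta]$. The two implications then force $|Z_e|\le2\beta$. By Markov's inequality,
\begin{equation}\label{eq:coord}
\PP(|Z_e|>2\beta)\le\beta+2M\beta\le3M\beta .
\end{equation}

For every message $\omega$ whose index $j$ is different from $j^*$,
\[
\sum_e\lambda(e)|X(\omega)_e|^p=\sum_{l=1}^m\pi_j(l)\,\frac1N\sum_{i}\big|(O_jx^j_i)_l\big|^p\le(\sqrt p+1)^p .
\]
Since $(4p+1)+(\sqrt p+1)\le M$, Minkowski's inequality gives
\begin{equation}\label{eq:pth}
\E\Big[\ind\{\hat\jmath\ne j^*\}\sum_e\lambda(e)|Z_e|^p\Big]\le M^p .
\end{equation}
Combining \eqref{eq:coord} and \eqref{eq:pth} by H\"older's inequality, and using \eqref{eq:beta}, we obtain
\[
\E\Big[\ind\{\hat\jmath\ne j^*\}\sum_e\lambda(e)Z_e^2\Big]\le4\beta^2+M^2(3M\beta)^{1-2/p}\le10^{-4}\tau .
\]
The derivation of \eqref{eq:pth} also applies with uniform weights in place of $\lambda$, and so $\E[\ind\{\hat\jmath\ne j^*\}\|Z\|^2]\le M^2|\cE|=10^{-4}B$. Moreover, $\PP(\hat\jmath=j^*)\le10^{-4}$ by \eqref{eq:spread}. Markov's inequality now shows that a draw is faithful except with probability at most $10^{-3}$.

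Let $S$ be the set of $j$ with $\PP(\hat\jmath=j\text{ and the draw is faithful})<1/(2J)$. By \eqref{eq:spread},
\[
\frac{|S|-1}{J}-10^{-4}\le\PP(\hat\jmath\in S)\le\frac{|S|}{2J}+10^{-3}.
\]
Hence $|S|\le2+0.003J\le0.05J$. An index outside $S$ fails to receive a vote with probability at most $e^{-L/(2J)}\le1/(100J)$. Therefore, with probability at least $0.99$,
\begin{equation}\label{eq:a}
\text{at least $0.95J$ indices receive a vote in this round.}
\end{equation}

\medskip\noindent\underline{Step 5: the spiked index has a large residual.} For a $j^*$-fiber $f$, let $b_f=(O_{j^*}w)^\intercal Y_f$. This is a projection of the draw onto a fixed unit vector, so $\E|b_f|^p\le M^p$. By Markov's inequality and a union bound, with probability at least $0.99$ all $L$ draws satisfy
\[
\sum_f\lambda_{j^*}(f)|b_f|^p\le100LM^p .
\]
Consider such a draw that decodes to $j^*$, and put $a_f=\hat\xi_f\,w^\intercal x^{j^*}_{\hat\imath+k(f)}$. Then
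\[
w^\intercal Rw=\sum_f\lambda_{j^*}(f)(a_f-b_f)^2 .
\]
For all real numbers $a$ and $b$,
\[
(a-b)^2\ge\tfrac14a^2\,\ind\{|a|\ge H\}-(2/H)^{p-2}|b|^p .
\]
This is clear if $|a|<H$ or $|b|\le|a|/2$. In the remaining case $a^2/4\le b^2\le(2/H)^{p-2}|b|^p$, so the right-hand side is nonpositive. Since $k(f)$ is uniform under $\lambda_{j^*}$, \eqref{eq:spiked} and \eqref{eq:H} give $w^\intercal Rw\ge\frac18-\frac1{40}=\frac1{10}$. Thus, with probability at least $0.99$,
\begin{equation}\label{eq:b}
\text{every draw that decodes to $j^*$ has }\ w^\intercal Rw\ge\tfrac1{10}.
\end{equation}

\medskip\noindent\underline{Step 6: counting votes.} We first bound the matrices $\Delta_j$ deterministically. For a faithful draw that decodes to $j$, \eqref{eq:plus} gives
\[
\big\langle(\Delta_j)_+,\,R-\tau I\big\rangle=\Tr\big[(\Delta_j)_+\big]\Big(\sum_e\lambda(e)Z_e^2-\tau\Big)\le0 .
\]
Also $\|R-\tau I\|\le\|Z\|^2+\sqrt m\le2B$. The norm $\|\Delta_+\|$ is the distance from $\Delta$ to the cone of negative semidefinite matrices, and $\Delta_j-(\Delta_j)_+$ lies in this cone. Hence
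\[
\|(\Delta_j+R-\tau I)_+\|^2\le\|(\Delta_j)_++R-\tau I\|^2\le\|(\Delta_j)_+\|^2+4B^2 .
\]
After $T$ rounds we therefore have
\begin{equation}\label{eq:blackwell}
w^\intercal\Delta_{j^*}w\le\|(\Delta_{j^*})_+\|\le2B\sqrt T\le\tau T .
\end{equation}

Call a round \emph{good} if \eqref{eq:a} and \eqref{eq:b} both hold. Given the past, a round is good with probability at least $\frac23\cdot0.98>0.65$. By the Azuma--Hoeffding inequality, at least $0.64T$ rounds are good, except with probability $e^{-2\cdot10^{-4}T}\le e^{-N}$. Assume this event.

Let $T^*$ be the number of good rounds in which $j^*$ receives a vote. All residual matrices are positive semidefinite, so \eqref{eq:b} gives $w^\intercal\Delta_{j^*}w\ge T^*/10-\tau T$. With \eqref{eq:blackwell} this yields $T^*\le20\tau T=0.02T$. Hence $j^*$ receives at most $0.36T+0.02T=0.38T$ votes. By \eqref{eq:a}, the average number of votes per index is at least $0.64\cdot0.95\,T>0.6T$. So the algorithm does not return $j^*$.\qed

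\subsection{Proof of Theorem~\ref{thm:robust}}\label{app:robust}

\paragraph{Upper bound.} Since $\cG_q(\sigma)\subseteq\cG_2(\sigma)$, spectral reweighting \cite[Proposition 4]{nsgk} finds in polynomial time a point $\hat m$ with $\|\hat m-\mu x\|=O(\sigma\sqrt\eps)$, with probability at least $2/3$. Then $\MSW_p(\delta_{\hat m},\mu)\le\sigma+\|\hat m-\mu x\|$.

\paragraph{Lower bound.} Let $c$ be as in Proposition~\ref{prop:elim} and set $c_p=c/4$. Suppose that an efficient estimator has error $c_p\sigma/q$ on $\cG_q(\sigma)$ at level $\eps$. After rescaling the data, it has error $c$ on $\cG_q(4q)$. Let $J$ and $H$ be the constants from Proposition~\ref{prop:elim}. We use the estimator to decide satisfiability in time $2^{o(s)}$.

\medskip\noindent\underline{Step 1: formulas give light or spiked clouds.} Apply Theorem~\ref{thm:hide} with $\eta=1/10$ and the law $A_H$ from \eqref{eq:AH}. An unsatisfiable formula yields a light cloud, because $\|G\|_r\le\sqrt r$ for $r\ge2$.

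A satisfiable formula yields a cloud with a projection $a$ that can be coupled to $a^*\sim A_H$ with $\|a-a^*\|_2\le1/10$. On the event $a^*\ne0$ we have $|a^*|=2H$, and hence $\big|a\ind\{|a|\ge H\}-a^*\big|\le2|a-a^*|$. So $\|a\ind\{|a|\ge H\}\|_2\ge1-2/10$, and the cloud is $H$-spiked.

In the proof of Theorem~\ref{thm:hide}, the number of points $N\ge s^4$ is a power of two that depends only on the size $s$ of the formula. By repeating clauses and appending zero coordinates, we may therefore give all clouds below the same $N$ and $m$.

\medskip\noindent\underline{Step 2: finding a unique satisfying assignment.} Let $F$ be a formula of size $s$, on $n\le3s$ variables, with exactly one satisfying assignment. Maintain a list of prefixes of assignments, starting from the empty prefix, and repeat the first applicable operation:
\begin{enumerate}
\item If a prefix has length $n$, test it. Stop if it satisfies $F$, and remove it otherwise.
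\item If the list has fewer than $J$ entries, replace a shortest prefix by its two one-bit extensions.
\item If the list has $J$ entries, conjoin $F$ with each prefix and convert the $J$ formulas to clouds as in Step 1. Remove the prefix whose index is returned by Proposition~\ref{prop:elim}.
\end{enumerate}
No entry of the list is a prefix of another. So, as long as the list contains a prefix of the satisfying assignment, exactly one of the $J$ formulas in the third operation is satisfiable. That prefix then survives the operation with probability $1-O(s^{-2})$.

The minimal length in the list never decreases, and at most $J$ prefixes of each length are extended. Hence there are $O(Jn)$ operations, and the satisfying assignment is found with probability $1-O(1/s)$. The estimator is called $\exp(\sqrt s\,\polylog s)$ times, in dimension $\exp(\sqrt s\,\polylog s)$. The total running time is therefore $\exp(s^{1-\zeta/2}\polylog s)$. On formulas without a unique satisfying assignment, we stop the procedure at this time bound or when the list is empty.

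\medskip\noindent\underline{Step 3: isolation.} Let $F$ be an arbitrary formula of size $s$ on $n$ variables. Choose $k\in[n+1]$ uniformly, and add the constraint that a random pairwise independent hash function from $n$ bits to $k$ bits vanishes. If $F$ is satisfiable, exactly one satisfying assignment remains with probability $\Omega(1/n)$ \cite{vv}. Affine Toeplitz maps over $\mathbb F_2$ are pairwise independent, and fast polynomial multiplication computes them with circuits of size $n\polylog n$. Introducing one variable per gate gives a 3-CNF formula of size $s\polylog s$, and does not change the number of solutions.

Run Step 2 on $O(s)$ independent formulas of this kind, and accept if and only if a satisfying assignment is found. This decides satisfiability with bounded error in time $\exp(s^{1-\zeta/2}\polylog s)=2^{o(s)}$, contradicting ETH.\qed

\end{document}
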